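\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cmm}{\textnormal{\textsc{Max-Max}}}
\newcommand{\cms}{\textnormal{\textsc{Max-Sum}}}
\newcommand{\csm}{\textnormal{\textsc{Sum-Max}}}
\newcommand{\css}{\textnormal{\textsc{Sum-Sum}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{A Short Proof that Max and Sum Objectives Are Compatible\\ When Clients Use All $k$ Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing $k$ facilities (or committee members) in a metric space when every client uses all of them. Han and Anshelevich proved that if $k\geq 3$ and each client pays the sum of its distances to the chosen facilities, then some solution is within a factor $1+\sqrt{5/3}\approx 2.291$ of optimum for both the total and the maximum client cost. We give a half-page proof that needs only the triangle inequality. It moves from one optimum solution toward the other, one swap at a time, and stops as soon as the total cost is small enough. The proof yields the better factor $(5+\sqrt{17})/4\approx 2.281$, which we show is best possible for $k=3$ and $k=4$. We also give short proofs of their other upper bounds for pairs of max and sum objectives.
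\end{abstract}

\section{Introduction}

In metric facility location, a set $\C$ of $n$ clients and a multiset $\F$ of possible facilities lie in a metric space with distance $d$, and we must select $k$ of the facilities. In spatial voting, the clients are voters and the selected facilities form a committee. We treat copies of a location as distinct facilities, so a \emph{solution} is just a $k$-element subset of $\F$. We take $\F$ to be finite, only so that optimum solutions exist.

Suppose that every client uses all $k$ facilities, as when they provide different services. A client may then care about its total distance to them or about its largest one. The planner, in turn, may care about the total cost of the clients or about the client who is worst off. These choices lead to the four objectives of Han and Anshelevich \cite{HA}.

\begin{definition}
For a solution $A$, let
\begin{itemize}
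\item $\cmm(A)=\max_{i\in\C}\max_{a\in A}d(i,a)$
\item $\cms(A)=\max_{i\in\C}\sum_{a\in A}d(i,a)$
\item $\csm(A)=\sum_{i\in\C}\max_{a\in A}d(i,a)$
\item $\css(A)=\sum_{i\in\C}\sum_{a\in A}d(i,a)$
\end{itemize}
\end{definition}

The question is how much we must give up if a single solution has to serve two of these objectives.

\begin{definition}
A solution $A$ is an \emph{$\alpha$-approximation} for an objective $c$ if $c(A)\leq\alpha\cdot c(B)$ for every solution $B$. Two objectives are \emph{$\alpha$-compatible} if every instance has a solution that is an $\alpha$-approximation for both.
\end{definition}

The main theorem of \cite{HA} states that \css\ and \cms\ are $(1+\sqrt{5/3})$-compatible for every $k\geq3$. Our goal is a simple proof of this theorem.

\subsection{Our Contributions}

We first record one averaged form of the triangle inequality and briefly rederive the baseline bounds of \cite{HA}. We then treat the two pairs of objectives that \cite{HA} presents as its main contributions. None of our proofs relies on a cited result.

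\begin{description}
\item[\css\ and \cms] We prove that these objectives are $(5+\sqrt{17})/4$-compatible for every $k\geq3$. Since $(5+\sqrt{17})/4<1+\sqrt{5/3}$, this implies the main theorem of \cite{HA}. \emph{The whole proof consists of Lemma~\ref{lem:avg} and Theorem~\ref{thm:main}.}

The proof in \cite[Section 4.1]{HA} has three branches, according to whether the two optimum solutions differ in an even number of facilities, in an odd number greater than one, or in exactly one. Each branch bounds the ratios of two or three candidate solutions and then optimizes over the resulting trade-off curves. We analyze one solution, defined by a stopping rule. Parity and the size of the overlap play no role, and the optimization is replaced by adding two linear inequalities.

We also show that our factor is tight for $k=3$ and $k=4$. It is therefore the best constant that holds for all $k\geq 3$, which \cite{HA} had placed between $(4+\sqrt7)/3\approx 2.215$ and $2.291$. The same construction gives the factor $2+2/k$, which is smaller once $k\geq 8$.

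\item[\cmm\ and \cms] These objectives are 2-compatible for every $k$ \cite[Section 4.3]{HA}. Section~\ref{sec:mm} proves this in a few lines, by observing that either the \cmm\ optimum already works or all clients are close to each other.
\end{description}

\subsection{Related Work}

For $k=1$, Han, Jerrett, and Anshelevich \cite{HJA} showed that the total and the maximum distance can be approximated together within $1+\sqrt2$, and that this is tight. Han and Anshelevich \cite{HA} extended the upper bound to every $k$, showed that it remains tight for \css\ and \cms\ when $k=2$, and improved it for $k\geq3$. Theirs is the only proof of that improvement we know of, and we borrow from both papers. Averaging the triangle inequality over the clients is the basic step in \cite{HJA,HA}. The idea of mixing the two optimum solutions, and charging each added facility to a removed one, comes from \cite{HA}. So does the constant $(5+\sqrt{17})/4$, which appears there as the upper bound in the even branch. What we change is how the mixture is chosen: \cite{HA} always exchanges about half of the facilities on which the optima differ, whereas we let the instance decide how many to exchange.

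Combining two optimum solutions at a breakpoint is also a known way to reconcile max and sum objectives in scheduling; see Stein and Wein \cite{SW} and Aslam et al.\ \cite{ARSY}. We also use a folklore fact from greedy packing: when positive numbers are added in decreasing order, each one after the first at most doubles the running total.

Later work with these client costs addresses different questions. Jerrett and Anshelevich \cite{JA} combine low total cost with fairness and representation guarantees. Gruszecki and Anshelevich \cite{GA} design strategyproof mechanisms for a mixture of max-type and sum-type clients.

\section{An Averaged Triangle Inequality}

For a client $i$, a facility $a$, and a solution $A$, write
\[
d(i,A)=\sum_{a\in A}d(i,a),\qquad
\mu(a)=\frac1n\sum_{j\in\C}d(j,a),\qquad
\mu(A)=\sum_{a\in A}\mu(a).
\]
Thus $\mu(A)$ is the average of $d(i,A)$ over the clients. In particular, $\css(A)=n\cdot\mu(A)$ and $\mu(A)\leq\cms(A)$.

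\begin{lemma}\label{lem:avg}
For every client $i$ and all facilities $a,b$, we have $d(i,b)\leq d(i,a)+\mu(a)+\mu(b)$.
\end{lemma}
\begin{proof}
Average the inequality $d(i,b)\leq d(i,a)+d(a,j)+d(j,b)$ over all $j\in\C$.
\end{proof}

\section{Baseline Compatibility of the Four Objectives}

We begin with three bounds of \cite{HA} that are attained by an optimum solution for one objective. The arguments are condensed from \cite{HJA,HA} and are included for completeness. Section~\ref{sec:pairs} does not use them.

\begin{theorem}[\cite{HA}]
The following hold for every $k$.
\begin{enumerate}
\item The pairs $(\css,\cms)$ and $(\csm,\cmm)$ are $(1+\sqrt2)$-compatible.
\item An optimum solution for \css\ is a 3-approximation for all four objectives.
\item The pairs $(\cmm,\cms)$ and $(\csm,\css)$ are $\sqrt k$-compatible.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f(i,A)$ be either $\sum_{a\in A}d(i,a)$ or $\max_{a\in A}d(i,a)$, and let $\bar f(A)$ be its average over $i\in\C$.

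(1) Let $P$ minimize $\max_i f(i,\cdot)$, with value $M$, and let $Q$ minimize $\bar f$, with value $S$. Then $S\leq\bar f(P)\leq M$. Apply Lemma~\ref{lem:avg} along any bijection from $P$ to $Q$, and take the sum or the maximum of the $k$ inequalities. This gives $f(i,Q)\leq f(i,P)+\bar f(P)+\bar f(Q)\leq2M+S$. If $M\leq(1+\sqrt2)S$, choose $P$. Otherwise $2M+S<(1+\sqrt2)M$, and we choose $Q$.

(2) Let $Q$ be optimum for \css. The bound $2M+S\leq3M$ from (1) handles \cms. Now let $f$ be the maximum, let $A$ be any solution, and let $a\in A$ maximize $\mu(a)$. Since $Q$ consists of $k$ facilities with the smallest values of $\mu$, every $q\in Q$ has $\mu(q)\leq\mu(a)\leq\bar f(A)$. Lemma~\ref{lem:avg} gives $f(i,Q)\leq f(i,A)+2\bar f(A)$. Take the sum or the maximum over $i$.

(3) Each pair $(c_1,c_2)$ satisfies $c_1\leq c_2\leq kc_1$. Let $O_1,O_2$ be the respective optimum solutions. If $c_2(O_2)\leq\sqrt k\,c_1(O_1)$, choose $O_2$. Otherwise $c_2(O_1)\leq k\,c_1(O_1)<\sqrt k\,c_2(O_2)$, and we choose $O_1$.
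\end{proof}

\section{Better Bounds for Two Pairs of Objectives}\label{sec:pairs}

\subsection{\css\ and \cms}

Throughout this subsection $\alpha=(5+\sqrt{17})/4$. We need only that
\[
\alpha>13/6\qquad\text{and}\qquad(2\alpha-1)(\alpha-1)=2\alpha.
\]
The plan is to start from the \cms\ optimum and swap in members of the \css\ optimum, best swaps first, until \css\ is small enough. The danger is that the last swap overshoots. If it is the only swap, it is harmless because it changes just one of $k\geq3$ facilities. If it is not, then it at most doubles the progress already made.

\begin{theorem}\label{thm:main}
Let $k\geq3$. For any two solutions $P$ and $Q$, there is a solution $A\subseteq P\cup Q$ with
\[
\cms(A)\leq\alpha\cdot\cms(P)\qquad\text{and}\qquad\css(A)\leq\alpha\cdot\css(Q).
\]
In particular, taking $P$ and $Q$ to be optimum, \css\ and \cms\ are $\alpha$-compatible for $k\geq 3$.
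\end{theorem}

\begin{proof}
Let $M=\cms(P)$ and $S=\mu(Q)$, and recall that $\mu(P)\leq M$. Match $P$ with $Q$ so that every common facility is matched to itself. Number the pairs $(p_1,q_1),\dots,(p_k,q_k)$ so that the \emph{gains} $g_r=\mu(p_r)-\mu(q_r)$ satisfy $g_1\geq\dots\geq g_k$. By the choice of matching, each set
\[
A_r=\{q_1,\dots,q_r,\,p_{r+1},\dots,p_k\}\qquad(0\leq r\leq k)
\]
is a solution. Let $t$ be the smallest index with $\mu(A_t)\leq\alpha S$; it exists because $A_k=Q$. Then $A=A_t$ satisfies the \css\ bound, and it remains to show that $d(i,A_t)\leq\alpha M$ for every client $i$. This is clear if $t=0$, since $A_0=P$.

Suppose that $t=1$. Then $\alpha S<\mu(P)\leq M$, so $\mu(q_1)\leq S\leq M/2$. Averaging Lemma~\ref{lem:avg} over $a\in P$ shows that every facility $b$ satisfies
\begin{equation}\label{eq:one}
d(i,b)\leq\frac{d(i,P)+\mu(P)}{k}+\mu(b)\leq\frac{2M}{k}+\mu(b).
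\end{equation}
Since $k\geq3$, we get $d(i,A_1)\leq d(i,P)+d(i,q_1)\leq M+\frac23M+\frac12M=\frac{13}{6}M\leq\alpha M$.

Suppose that $t\geq2$. Applying Lemma~\ref{lem:avg} to each swapped pair gives
\[
d(i,A_t)\leq M+W,\qquad\text{where}\quad W=\sum_{r\leq t}\bigl(\mu(p_r)+\mu(q_r)\bigr)\leq M+S.
\]
By the minimality of $t$, we have $g_t>0$ and $g_1+\dots+g_{t-1}=\mu(P)-\mu(A_{t-1})\leq M-\alpha S$. As the gains are sorted and $t\geq2$, adding $g_t$ at most doubles this sum. This gives a second bound on $W$:
\[
W=\sum_{r\leq t}g_r+2\sum_{r\leq t}\mu(q_r)\leq2(M-\alpha S)+2S=2M-(2\alpha-2)S.
\]
Add $2\alpha-2$ times the first bound on $W$ to the second. Then $S$ cancels, leaving
\[
(2\alpha-1)W\leq2\alpha M=(2\alpha-1)(\alpha-1)M.
\]
Hence $d(i,A_t)\leq M+W\leq\alpha M$.
\end{proof}

This completes the proof of the main theorem. We next show that its constant cannot be lowered. As in the examples of \cite{HJA,HA}, we place a crowd and one distant client on a line.

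\begin{theorem}\label{thm:lower}
If $k\in\{3,4\}$ and $\beta<\alpha$, then \css\ and \cms\ are not $\beta$-compatible, even on a line.
\end{theorem}
\begin{proof}
Let $x=2\alpha-1$. Then $x(\alpha-1)=x+1$, so $\alpha=2+1/x=(x+1)/2$. Place two facilities at $-1$, $k-2$ facilities at $0$, and two at $x$. Place $n-1$ clients at $0$ and one client at $4x/k\geq x$. Let $P$ consist of the facilities at $0$ and $x$, and let $Q$ consist of those at $-1$ and $0$. The client costs $d(i,\cdot)$ are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $P$ & $Q$\\ \hline
each client at $0$ & $2x$ & $2$\\ \hline
the client at $4x/k$ & $2x$ & $4x+2$\\ \hline
\end{tabular}
\end{center}
Thus $\cms(Q)/\cms(P)=2+1/x=\alpha>\beta$. Any solution $A\neq Q$ contains a facility at $x$ and at least one more facility away from $0$. Therefore
\[
\frac{\css(A)}{\css(Q)}\geq\frac{(n-1)(x+1)}{2(n-1)+4x+2}.
\]
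The right side tends to $(x+1)/2=\alpha$, so it exceeds $\beta$ for large $n$.
\end{proof}

Some restriction on $k$ is necessary in Theorem~\ref{thm:lower}, because the same swaps do better when $k$ is large.

\begin{theorem}\label{thm:large}
For every $k$, some solution is both a 2-approximation for \css\ and a $(2+2/k)$-approximation for \cms.
\end{theorem}
\begin{proof}
Use the notation of Theorem~\ref{thm:main} with $P$ and $Q$ optimum, but let $t$ be the smallest index with $\mu(A_t)\leq2S$. If $t=0$ we are done. Otherwise $\sum_{r<t}g_r\leq M-2S$. Apply Lemma~\ref{lem:avg} to the first $t-1$ pairs and Inequality~\eqref{eq:one}, which holds for every $k$, to $q_t$:
\[
d(i,A_t)\leq M+\sum_{r<t}\bigl(g_r+2\mu(q_r)\bigr)+\frac{2M}{k}+\mu(q_t)
\leq M+(M-2S)+2S+\frac{2M}{k}=\Bigl(2+\frac2k\Bigr)M.\qedhere
\]
\end{proof}

The lower bound of $(4+\sqrt7)/3$ in \cite{HA} is stated for $k\geq3$ and proved by an instance with $k=3$. It should be read as a bound on constants that hold for all $k\geq3$ at once, since Theorem~\ref{thm:large} gives a smaller factor for each $k\geq10$.

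\subsection{\cmm\ and \cms}\label{sec:mm}

For this pair no mixing is needed. The exchange step in the proof below is from \cite{HA}. Bounding the distance between two clients takes the place of the auxiliary parameters used there and the optimization over them.

\begin{theorem}[\cite{HA}]
For every $k$, let $P$ be optimum for \cms\ and let $B$ be optimum for \cmm. Then $P$ or $B$ is a 2-approximation for both objectives.
\end{theorem}
\begin{proof}
Let $M=\cms(P)$ and $R=\cmm(B)$. If $kR\leq2M$, then $\cms(B)\leq kR\leq2M$, and we choose $B$. Otherwise any two clients $i,j$ are within distance $R$ of each other, because
\[
k\cdot d(i,j)\leq d(i,P)+d(j,P)\leq2M<kR.
\]
Moreover, every $p\in P$ is within distance $R$ of some client. If not, then $p\notin B$, so there is some $b\in B\setminus P$. Replacing $p$ by $b$ would strictly decrease $d(i,P)$ for every client $i$, contradicting the optimality of $P$. Hence every client is within distance $2R$ of every $p\in P$, and we choose $P$.
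\end{proof}

\section{Conclusion}

A sorted sequence of swaps and one averaged triangle inequality suffice to prove the main theorem of \cite{HA}, and they give the best constant that holds for all $k\geq3$. We have not determined the best factor for each fixed $k\geq5$; it is at most $\min\{(5+\sqrt{17})/4,\,2+2/k\}$.

Theorem~\ref{thm:main} does not require $P$ to be optimum, and both the \css\ optimum and the swaps are found by sorting. For $k\geq3$, any $\rho$-approximation for \cms\ can therefore be turned in polynomial time into a solution within $\alpha\rho$ of optimum for \cms\ and within $\alpha$ for \css, where $\alpha=(5+\sqrt{17})/4$. It would be interesting to know whether an efficient algorithm can avoid the extra factor $\rho$.

\end{document}
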